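# How Many Labels Does a Cone Fit? An Exact Capacity Formula for One-Sided Convex ReLU Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

The convex reformulation of a two-layer ReLU network attaches a positive and a negative neuron to each sampled activation pattern. Cone decompositions show that such a pair is as expressive as an unconstrained linear model. We ask what a pattern is worth when it carries only one of the two neurons, and we answer exactly. For $n$ Gaussian examples in dimension $d$, with $d^{1+\eta}\le n\le d^{2-\eta}$, each one-sided pattern fits
$$\delta=\mathbb E\,(G+\kappa)_+^2\ \text{ labels},\qquad G\sim\mathcal N(0,1),\qquad \kappa^2=\frac{\pi^3}{3(\pi-2)}\,\frac{d^3}{n^2}.$$
That is, the optimal loss on random labels decreases linearly in the width and vanishes at $m^*=n/\delta$. Above this width, every label vector is interpolated exactly. The formula is Gardner's perceptron capacity, with a margin set by the shape of a random cone. It passes from $\frac{3(\pi-2)}{\pi^3}(n/d)^3$ to $2n$ as $n$ crosses $d^{3/2}$.

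## 1 Introduction

Fixing the activation pattern of a ReLU neuron confines its weights to a polyhedral cone $\mathcal K$. These cones are very narrow when $n\gg d$. Nevertheless, Mishkin, Sahiner and Pilanci (2022) show that they cost nothing in unregularized training. Their program uses each pattern with both output signs, and $\mathcal K-\mathcal K=\mathbb R^d$ for every non-singular cone.

A randomly initialized network has no such pairs. Each neuron has its own pattern and a single sign, so optimizing without changing them is a convex program over $\mathcal K$ rather than $\mathcal K-\mathcal K$. A pair of neurons supplies $d$ free parameters. How many does half of a pair supply, and do the contributions of different neurons add up?

We show that they add up and compute the contribution. Our results are:

- The limiting optimal value of the one-sided program on Gaussian labels, at every width.
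- A sharp threshold, including its constant, for exact interpolation of all labels.
- A description of a sampled cone. Its cross-section reaches $\frac{\pi}{\sqrt3}\frac dn$ in a typical direction and has width of order $d/n$ in every direction.

### 1.1 Related Work

**Convex Reformulations**: The cone-constrained program is due to Pilanci and Ergen (2020). For Gaussian data with $n\asymp d$, Kim and Pilanci (2024) show that $O((n/d)\log n)$ two-sided patterns interpolate. They also use Gordon's inequality to bound the norm of cone decompositions.

**Activation Regions**: Our program computes the value of the *initial basin* of Safran and Shamir (2016), who bound it for full row-rank, clustered and low-rank data. Karhadkar et al. (2023) show that most regions of a mildly overparameterized network contain no bad differentiable local minimum. They prove that most regions contain a global minimum for univariate data at width of order $n\log n$. Boursier et al. (2025) treat weight decay, where the required width can be exponential. These works do not give limiting values or sharp thresholds.

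**Capacity**: The function $1/\mathbb E(G+\kappa)_+^2$ was derived by Gardner (1988) and established by Shcherbina and Tirozzi (2003). Stojnic (2013) gave the Gaussian comparison proof that we adapt. The case $\kappa=0$ goes back to Wendel (1962) and Cover (1965). Statistical dimensions are additive for independently rotated cones (Amelunxen et al., 2014), but our cones all depend on the same data. The outer radius in our analysis of one cone agrees with the replica prediction of Engel and Van den Broeck (1993).

**Universality**: Hu and Lu (2023) and Montanari and Saeed (2022) replace random features by Gaussian ones in proportional regimes. We make this replacement by Stein interpolation, following Nourdin, Peccati and Viens (2014) and the small-Hessian principle of Chatterjee (2009). We also use leave-one-out arguments in the style of El Karoui et al. (2013) and residual fitting as in Bubeck et al. (2020).

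## 2 One-Sided Convex Programs

Let $X\in\mathbb R^{n\times d}$ have independent rows $x_i\sim\mathcal N(0,I)$. A gate $g$ defines
$$D_g=\mathrm{diag}(\mathbb 1(Xg\ge0)),\qquad S_g=2D_g-I,\qquad \mathcal K_g=\{v:S_gXv\ge0\}.$$
Sample independent gates $g_j\sim\mathcal N(0,I/d)$ and uniform signs $s_j$ for $j\in[m]$, and abbreviate $D_j,S_j,\mathcal K_j$. The *one-sided program* is
$$p^*(y)=\min_{f\in\mathcal C}\|f-y\|^2,\qquad \mathcal C=\Big\{\sum_{j=1}^m s_jD_jXv_j:\ v_j\in\mathcal K_j\Big\}.\tag{1}$$
By homogeneity, $p^*(y)$ is the least squared error on the closed activation region in which a width-$m$ ReLU network is initialized.

Fix $\eta>0$ and let $d\to\infty$ with $d^{1+\eta}\le n\le d^{2-\eta}$. Define
$$\kappa=\Big(\frac{\pi^3}{3(\pi-2)}\Big)^{1/2}\frac{d^{3/2}}{n},\qquad m^*=\frac{n}{\mathbb E(G+\kappa)_+^2}.$$

**Theorem 2.1.**

1. *Let $y\sim\mathcal N(0,I_n)$ be independent of the data and the neurons. If $m/m^*\to\theta\in[0,\infty]$, then $p^*(y)/\|y\|^2\to(1-\theta)_+$ in probability.*
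2. *If $m\ge(1+\epsilon)m^*$ for a fixed $\epsilon>0$, then $\mathcal C=\mathbb R^n$ with probability tending to one.*

See Appendix D for the proof. The two parts make $m^*$ a sharp threshold, with three regimes.

| Sample size | Labels per neuron | Threshold |
|---|---|---|
| $n\ll d^{3/2}$ | $\sim\kappa^2$ | $\sim\frac{3(\pi-2)}{\pi^3}(n/d)^3\approx0.110\,(n/d)^3$ |
| $n\asymp d^{3/2}$ | $\mathbb E(G+\kappa)_+^2$ | $n$ times Gardner's capacity |
| $n\gg d^{3/2}$ | $\to1/2$ | $\sim2n$ |

By comparison, $O((n/d)\log n)$ two-sided patterns interpolate throughout this range, by Lemma A.2(d) and the matrix Chernoff bound. Below $(1-\epsilon)m^*$, any training method that fits Gaussian labels must change an activation or an output sign.

**Notation.** For vectors in $\mathbb R^N$ with $N\in\{n,m\}$, we write $|v|=\|v\|/\sqrt N$, $|v|_1=\|v\|_1/N$ and $\langle u,v\rangle=u^\top v/N$. Distances to sets use $|\cdot|$. An event holds *w.h.p.* if its probability tends to one, and *w.o.p.* if its failure probability decays faster than any power of $n$. Limits of random variables are in probability. The symbol $\lesssim$ hides powers of $\log n$, and $\mathbb E_g$ averages over a fresh neuron $(g,s)$. Set
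$$\rho=d/n,\qquad\sigma_0^2=1-2/\pi,\qquad\alpha=\tfrac{\pi}{\sqrt3}\rho^{3/2},\qquad\nu_i=\|x_i\|/\sqrt d,$$
so that $\kappa=\alpha\sqrt n/\sigma_0$.

Adding neurons enlarges $\mathcal C$, so it suffices to treat $m\asymp m^*$. Then $m=O(n)$ and $m\rho^2\ge cd^\eta$. Passing to subsequences, we assume
$$\sqrt{m/n}\to\omega,\qquad\kappa\sqrt{m/n}\to k_0,\qquad\text{so that}\quad\theta=\mathbb E(\omega G+k_0)_+^2 .$$

## 3 Geometry of Sampled Cones

This section describes the moves available to one neuron. Proofs are in Appendix B. Let
$$H_g=\{h\perp g:\ g+h\in\mathcal K_g,\ \|h\|\le5\rho\},\qquad M_g(\xi)=\max_{h\in H_g}\xi^\top h.$$
Let $I_g=\{i:|x_i^\top g|\le\rho\log n\}$ index the examples near the gate. Define $H_g^+\supseteq H_g$ by dropping the norm bound and all constraints outside $I_g$.

**Proposition 3.1.**

*(a) W.o.p., $H_g^+$ lies in the ball of radius $5\rho$, and $g+H_g$ generates $\mathcal K_g$.*

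*(b) Let $e\perp g$ be a unit vector that, given $(g,Xg)$, is independent of the rows in $I_g$. Then $\rho^{-1}\max_{h\in H_g^+}e^\top h\to\pi/\sqrt3$.*

*(c) W.o.p., $M_g(\xi)+M_g(-\xi)\ge c\rho\|\xi\|$ for all $\xi\perp g$.*

Part (c) is a quantitative cone decomposition: $H_g-H_g$ contains a ball of radius $c\rho$ in $g^\perp$.

Next we push a neuron toward a Gaussian target $\zeta$. The change in its output is mostly noise, but the noise cancels across neurons and leaves $\alpha\zeta$.

**Proposition 3.2.** *There are $\epsilon_d\to0$ and a measurable rule $h_\zeta(g,s)\in H_g$, odd in $g$, such that $\zeta\sim\mathcal N(0,I_n)$ independent of $X$ satisfies w.h.p.*
$$\big||\zeta|-1\big|\le\epsilon_d,\qquad\|X^\top\zeta\|+\sqrt d\,|\nu^\top\zeta|\le\sqrt{nd}\log n,\tag{T1}$$
$$\mathbb E_g\Big(\frac{M_g(sX^\top S_g\zeta)}{\alpha n}-1\Big)^2\le\epsilon_d,\tag{T2}$$
$$\|\mathbb E_g\,ww^\top\|\le\epsilon_d\,\alpha^2n,\qquad w:=sS_gXh_\zeta(g,s)-\alpha\zeta.\tag{T3}$$

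Let $\mathcal T$ be the set of vectors satisfying (T1)–(T3). It depends only on $X$.

## 4 Reduction to the Perceptron

Proofs for this section are in Appendix C. Let $c_d$ be the mean absolute inner product of two independent uniform unit vectors, and set
$$\varphi(x,g)=\frac{|x^\top g|-c_d\|x\|\|g\|}{\sigma_0},\qquad\Psi_{ij}=\frac{s_j\varphi(x_i,g_j)}{\sqrt m}.$$
By Proposition 3.1(a), w.h.p. every feasible point of (1) has the form $v_j=\frac{2b_j}{\sigma_0\sqrt m}(g_j+h_j)$ with $b_j\ge0$ and $h_j\in H_{g_j}$. Since $2D_j=I+S_j$, its output is
$$f=\Psi b+u+X\beta+t\nu,\tag{2}$$
where
$$u=\frac{\sum_jb_js_jS_jXh_j}{\sigma_0\sqrt m},\qquad\beta=\frac{\sum_jb_js_j(g_j+h_j)}{\sigma_0\sqrt m},\qquad t=\frac{c_d\sqrt d\sum_jb_js_j\|g_j\|}{\sigma_0\sqrt m}.$$
For a dual vector $z$, put
$$p(z)=\frac mn\Psi^\top z,\qquad \mathsf k_j(z)=\frac{\sqrt m}{\sigma_0n}M_{g_j}(s_jX^\top S_jz).$$
Then $\langle z,\Psi b+u\rangle\le\langle b,p(z)+\mathsf k(z)\rangle$. Property (T2) suggests $\mathsf k_j(z)\approx k_0|z|$. The dual constraints would then be those of a perceptron in which *neurons* play the role of examples. The difficulty is that the relevant $z$ depends on both the data and the gates.

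### 4.1 An Approximate Primal–Dual Pair

**Proposition 4.1.** *Fix $k\ge k_0$ with $\theta_k:=\mathbb E(\omega G+k)_+^2<1$, and set*
$$\ell=\frac{\mathbb E(\omega G+k)_+}{\sqrt{1-\theta_k}},\qquad q=\sqrt{1-\theta_k}+k\ell .$$
*For Gaussian $y$, there are $z\perp\nu$, $b\ge0$ and $t_0\in\mathbb R$ such that:*

*(a) $\mathrm{dist}(z,q\mathcal T)\to0$ and $\langle z,y\rangle\to q\sqrt{1-\theta_k}$;*

*(b) $|y-\Psi b-t_0\nu-z|\to0$, $\ |b|_1\to\ell$, $\ \langle s,b\rangle\to0$, and $|b|+|t_0|=O_P(1)$;*

*(c) $|(p(z)+kq\mathbf 1)_+|\to0$;*

*(d) $|\mathsf k(z)-k_0q\mathbf 1|\to0$;*

*(e) for some $h_j\in H_{g_j}$, the terms of (2) satisfy $|u-(k_0\ell/q)z|\to0$ and $\|\beta\|=O_P(1)$.*

### 4.2 Exact Corrections by Cone Decomposition

For a fixed set $A$ of neurons, let $\mathcal C_A$ be its cone of outputs and let $r_A=\sum_{j\in A}s_j(Xg_j)_+$. Independence of the signs gives $|r_A|=O_P(\sqrt m)$.

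**Proposition 4.2.** *Let $A$ have size of order $m$. Let $(e,\beta,t)$ be independent of its neurons given $X$.*

*(a) If $\|e\|/\sqrt d+\|\beta\|=o_P(\rho m)$, then $r_A+e+X\beta\in\mathrm{int}\,\mathcal C_A$ w.h.p.*

*(b) If $\|\beta\|=O_P(1)$ and $t=o_P(\sqrt m)$, then $\mathrm{dist}(X\beta+t\nu,\mathcal C_A)\to0$.*

The idea is that a neuron with a random sign realizes half of a cone decomposition on average.

## 5 Conclusion

A one-sided pattern fits $\mathbb E(G+\kappa)_+^2$ labels, a vanishing fraction of the $d$ parameters in a two-sided pattern. Pairing neurons is therefore responsible for almost all the capacity of the sub-sampled convex program. Our analysis is asymptotic and assumes Gaussian data and no regularization. It does not cover $n\asymp d$, where the cones are not narrow, or $n\gtrsim d^2$, where the quadratic features are no longer nearly orthogonal.

## A Preliminary Estimates

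We use the matrix Chernoff bounds (Tropp, 2012) and the following form of Gordon's inequality (Thrampoulidis et al., 2015). Let $W$ be a standard Gaussian matrix and $G,G'$ independent standard Gaussian vectors. For compact index sets and continuous $\Omega$,
$$\mathbb P\Big(\min_u\max_v[v^\top Wu+\Omega]<c\Big)\le2\,\mathbb P\Big(\min_u\max_v[\|u\|G^\top v+\|v\|G'^\top u+\Omega]\le c\Big).$$
We call the problem on the right *auxiliary*. Negation gives the corresponding upper-tail bound for $\max\min$, and Slepian's inequality gives it for $\max\max$.

Let $\bar x_i=x_i/\|x_i\|$ and $\Gamma=(\bar x_i^\top\bar x_{i'})$. Let $Q_l$ be the degree-$l$ Gegenbauer polynomial, normalized to equal $1$ at $1$, applied entrywise to $\Gamma$.

**Lemma A.1.** *W.h.p., $\|X\|\le2\sqrt n$, $\max_i|\nu_i-1|=o(1)$ and, in operator norm,*
$$\Gamma^{\circ2}=I+\mathbf 1\mathbf 1^\top/d+o(1),\qquad\Gamma^{\circ l}=I+o(1)\ \ (l\ge4),\qquad Q_l=I+o(1)\ \ (l\ge2\text{ even}),$$
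*uniformly in $l$. The last statement also holds for the gates, and $\max_j|\|g_j\|-1|=o(1)$.*

*Proof.* The norm bounds are standard. Proposition 3 of Ghorbani et al. (2021) gives $\mathbb E\|Q_2-I\|\to0$ for $O(d^{2-\eta})$ independent uniform points, and $\Gamma^{\circ2}=\frac{d-1}dQ_2+\frac1d\mathbf 1\mathbf 1^\top$. The off-diagonal entries of $\Gamma$ are $\lesssim d^{-1/2}$, so Gershgorin's theorem handles $\Gamma^{\circ l}$. An off-diagonal entry of $Q_l$ has second moment $1/N_l$, where $N_l\ge\binom{d+l-2}l$ is the dimension of the degree-$l$ harmonics. Hence $\mathbb E\sum_{l\ge4}\|Q_l-I\|_F^2=O(n^2/d^4)$. ∎

Whenever we condition on $X$ or on the gates, we assume these bounds. For a bounded odd function $f$, write $\|f\|^2=\mathbb Ef(G)^2$ and
$$A_f(z,g)=d^{-1/2}\sum_iz_if(x_i^\top g/\nu_i)\,x_i .$$
In particular, $\sqrt d\,A_{\rm sgn}(z,g)=X^\top S_gz$. Let $Z_R=\{z\perp\nu:\|z\|_\infty\le R\}$.

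**Lemma A.2.** *Fix $f$ and $R$.*

*(a) Uniformly in $z$, $\ \mathbb E_g\|A_f(z,g)\|^2=(\|f\|^2+o(1))\|z\|^2+(\mathbb E\,Gf(G))^2(\nu^\top z)^2/d$.*

*(b) For any fixed set of at least $m/\log n$ gates, w.o.p. given $X$, the average of $\|A_f(z,g_j)\|^2$ is at most $(2\|f\|^2+o(1))(\|z\|^2+(\nu^\top z)^2/d)$ for all $z$.*

*(c) In conditional expectation,*
$$\sup_{z\in Z_R}\frac1{mn}\sum_j\big(\|A_f(z,g_j)\|-\|f\|\|z\|\big)^2\to0 .$$

*(d) For all $z\ne0$, $\ \mathbb E_g\|X^\top D_gz\|\ge c(\sqrt d\|z\|+\|X^\top z\|)$ and $\mathbb P_g(X^\top D_gz\ne0)\ge c$.*

*Proof.* (a) Let $\tilde z=\nu\circ z$ and let $\hat f_l$ be the normalized Hermite coefficients. The expectation equals $\sum_{l\text{ odd}}\hat f_l^2\,\tilde z^\top\Gamma^{\circ(l+1)}\tilde z$. Apply Lemma A.1.

(b) Each quadratic form has norm $O(n/d)$. Conjugate by $(I+\nu\nu^\top/d)^{-1/2}$ and apply matrix Chernoff.

(c) First let $f$ be Lipschitz and fix $z$. The Jacobian of $A_f$ in the standard Gaussian $\sqrt d\,g$ is $\sum_i\tilde z_if'(\cdot)\bar x_i\bar x_i^\top$, whose norm is $O(1/\rho)=o(\sqrt n)$. By Poincaré's inequality and (a), the square root of the sum over $j$ has mean $o(\sqrt{mn})$. It is an $O(1/\rho)$-Lipschitz function of the rescaled gates. Hence it exceeds $\epsilon\sqrt{mn}$ with probability at most $\exp(-c\epsilon^2nm\rho^2)$.

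Since $m\rho^2\ge cd^\eta$, we can take a union bound over an $\epsilon$-net of $Z_R$ of size $e^{O(n)}$. Part (b) extends the bound to all of $Z_R$, and to general $f$ by approximation in $L^2$. The supremum is polynomially bounded, so convergence in expectation follows.

(d) Let $\xi=X^\top S_gz$ and let $\xi_1$ be its first Hermite component. The expansion in (a) gives $\|\xi_1\|_{L^2}\ge c\|\xi\|_{L^2}\ge c'\sqrt d\|z\|$. By Hölder's inequality,
$$\|\xi_1\|_{L^2}^2=\mathbb E_g\,\xi^\top\xi_1\le\|\xi\|_{L^1}^{1/2}\|\xi\|_{L^2}^{1/2}\|\xi_1\|_{L^4}.$$
As $\xi_1$ is Gaussian, $\|\xi\|_{L^1}\ge c\|\xi\|_{L^2}$, and therefore $\mathbb P_g(\xi\ne0)\ge c$. Finish with $S_g=D_g-D_{-g}$ and $\mathbb E_gD_g=I/2$. ∎

**Lemma A.3.** *Given the gates, the functions*
$$F(x)=\sum_ja_j\varphi(x,g_j)+\beta^\top x+t\|x\|/\sqrt d$$
*satisfy $\mathbb EF^2=(1+o(1))(\|a\|^2+\|\beta\|^2+t^2)$. The family $F^2/\mathbb EF^2$ is uniformly integrable, uniformly in $d$. The same holds for $g\mapsto\sum_ia_i\varphi(x_i,g)$ given $X$.*

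*Proof.* Write $F$ as $\|x\|/\sqrt d$ times an independent function of $\bar x$, and expand that function in spherical harmonics. The three terms occupy even degrees $l\ge2$, degree one and degree zero, respectively. Lemma A.1 gives the second moment.

The function $\sqrt d\,|\bar x^\top g|$ has squared gradient $O(d)$, and the degree-$l$ Laplacian eigenvalue is $l(l+d-2)$. Its squared mass above degree $D$ is thus $O(1/D)$. By Lemma A.1, the same bound holds for $F$ relative to $\mathbb EF^2$. Spherical polynomials of degree at most $D$ satisfy $\|\cdot\|_{L^4}\le3^{D/2}\|\cdot\|_{L^2}$ (Beckner, 1992), which gives uniform integrability. The last claim follows by symmetry of $\varphi$. ∎

**Lemma A.4.** *We have $\sup_{|b|\le1}|\Psi b|_1=O_P(1)$. Moreover, simultaneously for all $(b,\beta,t)$,*
$$|b|+\|\beta\|+|t|\le O_P(1)\big(|\Psi b+X\beta+t\nu|_1+|b|_1\big).$$

*Proof.* Condition on the neurons. The entries of $\Psi b+X\beta+t\nu$ are independent copies of some $F$ from Lemma A.3, so $\mathbb E|F|\asymp N:=|b|+\|\beta\|+|t|$.

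Consider the set $\{N\le1,\ |b|_1\le\epsilon\}$. By symmetrization and contraction, the expected uniform deviation of the empirical mean of $|F|$ is at most
$$C\sqrt{d/n}+C\sqrt{m/n}\ \mathbb E\sup_b\langle V,b\rangle .$$
Here $V_j=n^{-1/2}\sum_i\varepsilon_i\varphi(x_i,g_j)$, with random signs $\varepsilon_i$, has bounded fourth moment. Hölder's inequality bounds the last expectation by $C\sup\sqrt{|b|_1|b|}\le C\sqrt\epsilon$.

Taking $\epsilon=1$ proves the first claim. For the second, with probability $1-C\sqrt\epsilon-o(1)$, every point with $N=1$ has either $|b|_1\ge\epsilon$ or $|\Psi b+X\beta+t\nu|_1\ge c$. ∎

## B Geometry of Sampled Cones: Proofs

Write $a_i=|x_i^\top g|$ and $I=I_g$, and let $Y$ be the restriction of $S_gX$ to $g^\perp$. Given $(g,Xg)$, the matrix $Y$ is standard Gaussian, and the cone constraints read $a+Yh\ge0$. W.o.p., $\|g\|=1+o(1)$ and $I$ has $\lesssim d$ elements.

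### B.1 Proof of Proposition 3.1

The density of $a_i$ near zero is $\sqrt{2/\pi}+o(1)$, and $\mathbb EG_+^3=\sqrt{2/\pi}$. Bernstein's inequality and monotonicity in $r$ give, w.o.p. and uniformly over $r\in[0,5]$,
$$\|(r\rho G-a_I)_+\|^2=\Big(\frac{2r^3}{3\pi}+o(1)\Big)\rho^2d.\tag{3}$$

**(a)** A compact set $T$ misses $H_g^+$ if
$$\min_{h\in T}\ \max_{\mu\ge0,\,\|\mu\|=1}-\mu^\top(a_I+Y_Ih)>0 .$$
The auxiliary value is $\min_{h\in T}\{\|(\|h\|G-a_I)_+\|-G'^\top h\}$. For the sphere of radius $5\rho$, this is at least $c\rho\sqrt d$ w.o.p., by (3) and $250/(3\pi)>25$. Since $H_g^+$ is convex and contains $0$, it lies inside that sphere. A bounded cross-section through the interior point $g$ generates $\mathcal K_g$.

**(b)** The constant comes from
$$\max_{r\ge0}\Big(r^2-\frac{2r^3}{3\pi}\Big)=\frac{\pi^2}3,\qquad\text{attained at }r=\pi .$$
For $t>\pi/\sqrt3$, take $T=\{\|h\|\le5\rho,\ e^\top h\ge t\rho\}$. On $T$, with $\|h\|=r\rho$, we have $G'^\top h\le\rho\sqrt d(\sqrt{r^2-t^2}+o_P(1))$. The auxiliary value is again at least $c\rho\sqrt d$, so $T$ misses $H_g^+$ w.h.p.

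For $0<t<\pi/\sqrt3$, take the convex set $T=\{\|h\|\le\pi\rho,\ e^\top h\ge t\rho\}$. By separation, it meets $H_g^+$ if
$$\min_{\mu\ge0,\,\|\mu\|=1}\ \max_{h\in T}\ \mu^\top(a_I+Y_Ih)>0 .$$
In the auxiliary problem choose $h=\rho(te+\sqrt{\pi^2-t^2}\,e')$, where $e'$ is the normalized component of $G'$ orthogonal to $e$. By (3), the value is at least $\rho\sqrt d\,(\sqrt{\pi^2-t^2}-\sqrt{2\pi^2/3}-o_P(1))$, which is positive.

**(c)** For a large constant $C_0$, Bernstein's inequality gives $\sum_i(|G_i|-C_0a_i/\rho)_+^2\le d/16$ w.o.p. On this event,
$$|G^\top\mu|\le\tfrac14\sqrt d\|\mu\|+\frac{C_0}\rho\sum_ia_i|\mu_i|\quad\text{for all }\mu .$$
Gordon's and Slepian's inequalities therefore give, w.o.p. for all $\mu\ge0$,
$$\big|\|Y^\top\mu\|-\sqrt d\|\mu\|\big|\le\tfrac12\sqrt d\|\mu\|+C_0\,a^\top\mu/\rho.\tag{4}$$
By (a) and LP duality, there are $\mu_\pm\ge0$ with $Y^\top\mu_\pm=\mp\xi$ and $a^\top\mu_\pm=M_g(\pm\xi)$. Let $\Delta=M_g(\xi)+M_g(-\xi)$. Applying (4) to $\mu_++\mu_-$ gives $\sqrt d\|\mu_+\|\le2C_0\Delta/\rho$. Applying it to $\mu_+$ then gives $\|\xi\|\le4C_0\Delta/\rho$. ∎

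### B.2 Proof of Proposition 3.2

Property (T1) is standard. We treat $s=1$ and set $h_\zeta(g,-1)=h_{-\zeta}(g,1)$.

**The rule.** Let $F=[n]\setminus I$ and $\xi=Y_F^\top\zeta_F$. Let $h$ be the least-norm maximizer of $\xi^\top h$ over $H_g^+\cap\{\|h\|\le5\rho\}$. The rule outputs $h$ if $h\in H_g$, and $0$ otherwise. It is odd in $g$. Put
$$\alpha_g=\xi^\top h/\|\zeta_F\|^2,\qquad w'=(Yh-\alpha_g\zeta)\circ\mathbb 1_F .$$
W.o.p., $\|\xi\|\sim\sqrt{nd}$ and $|\alpha_g|\le C\alpha$. Proposition 3.1(a,b) gives $\alpha_g/\alpha\to1$.

Given $(g,Xg,\zeta,Y_I,\xi)$, the vector $w'$ is $\|h\|$ times a standard Gaussian on $\zeta_F^\perp\subset\mathbb R^F$. Hence $\|Y_Fh\|_\infty\le\rho\log n$ w.o.p., and so $h\in H_g$. Since $\|w\|\le5\rho\|X\|+\alpha\|\zeta\|$, we may discard the complements of w.o.p. events below.

**Property (T2).** The omitted term $Y_I^\top\zeta_I$ has norm $\lesssim d$, which is polynomially smaller than $\sqrt{nd}$. Thus $M_g(X^\top S_g\zeta)/(\alpha n)\to1$. This ratio is at most $5\rho\|Y^\top\zeta\|/(\alpha n)$, which has bounded fourth moment. It therefore converges in $L^2$, and Markov's inequality gives (T2).

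**Property (T3).** Note that $\alpha^2n\asymp\rho^2d$, and write
$$w=(\alpha_g-\alpha)\zeta+(Yh-\alpha_g\zeta)\circ\mathbb 1_I+w'.$$
The first term has mean squared norm $o(\rho^2d)$. The second has squared norm $\lesssim\rho^2d$, and each index lies in $I_g$ with probability $\lesssim\rho$. By Cauchy–Schwarz, its second-moment matrix has norm $\lesssim\rho^3d$.

It remains to bound $\|\mathbb E_gw'w'^\top\|$. This is the norm of the integral operator with kernel $w_1'^\top w_2'$, where subscripts refer to two independent gates. Let $\hat S_g=\mathrm{sgn}(Xg)\circ\mathbb 1_F$. Its entries are bounded odd functions of $\bar x_i^\top g$. The Hermite expansion and $\|\Gamma^{\circ l}\|\le\|\Gamma\|$ give
$$\|\mathbb E_g\hat S_g\hat S_g^\top\|\le Cn/d.\tag{5}$$
We claim that, in mean square over $(X,\zeta,g_1,g_2)$ on the event of Lemma A.1,
$$w_1'^\top w_2'=(h_1^\top h_2)(\hat S_1^\top\hat S_2)+o(\rho^2d).\tag{6}$$
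This suffices. The error is small in Hilbert–Schmidt norm. For $\mathbb E_gv(g)^2=1$, the main kernel has quadratic form $\|\mathbb E_g\,v\hat S_gh^\top\|_F^2$, which by (5) is at most $C\rho^2n/d=o(\rho^2d)$.

To prove (6), let $E=\mathrm{span}(g_1,g_2)$, $J=F_1\cap F_2$ and $Z=X_JP_{E^\perp}$. Let $\Pi$ project $\mathbb R^J$ onto the span of the restrictions of $S_1\zeta$ and $S_2\zeta$. Condition on
$$(g_1,\ g_2,\ \zeta,\ XP_E,\ X_{J^c},\ \Pi Z).$$
This determines $h_1$ and $h_2$, while $\Pi^\perp Z$ remains a projected standard Gaussian matrix. On $J$,
$$w_1'=\mu_1+S_1\Pi^\perp Zh_1,\qquad\mu_1=S_1(X_JP_Eh_1+\Pi Zh_1)-\alpha_{g_1}\zeta_J,$$
and likewise for $w_2'$.

Since $h_1\perp g_1$ is independent of $g_2$, we have $\|P_Eh_1\|\lesssim\rho/\sqrt d$ w.o.p. Also $\|\Pi Z\|\le C\sqrt d$ w.o.p. Hence $\|\mu_1\|,\|\mu_2\|\lesssim\rho\sqrt d$. For a better bound on average, use
$$S_1\mu_1=\Pi^\perp X_JP_Eh_1+\Pi S_1w_1'.$$
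The two vectors spanning the range of $\Pi$ are nearly orthogonal and have norms $\sim\sqrt n$. Their inner products with $S_1w_1'$ are as follows.

- The first is $\sum_J\zeta_iw'_{1i}=-\sum_{I_2}\zeta_iw'_{1i}$, of size $\lesssim\rho d$.
- The second is $\hat S_2^\top(\zeta\circ S_1w_1')$. By (5), its mean square over $g_2$ is $\lesssim\rho^2n^2/d$.

Thus $\mathbb E\|\mu_1\|^2\lesssim\rho^2(d^2/n+n/d)\lesssim\rho^2d^{1-\eta}$, and $\mu_1^\top\mu_2$ is negligible in (6). The two cross terms have conditional variance $\lesssim\rho^4d$. The product of the Gaussian terms has conditional variance $O(\rho^4n)$ and conditional mean
$$(h_1^\top P_{E^\perp}h_2)\,\mathrm{tr}(\Pi^\perp S_1S_2).$$
This differs from the main term of (6) by $\lesssim\rho^2n/d$, which proves the claim. ∎

## C Reduction to the Perceptron: Proofs

### C.1 Comparison with Gaussian Features

Let $\sigma(t)=(|t|-\sqrt{2/\pi})/\sigma_0$ and $\psi(t)=e^{t^2/2}\int_t^\infty\sigma(r)e^{-r^2/2}dr$. The function $\psi$ is bounded and odd, and it satisfies $t\psi-\psi'=\sigma$ and $\mathbb E\psi(G)\sigma'(G)=1$.

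For $z\perp\nu$ and $\gamma=\sqrt d\,g$, set
$$\phi_z:=\sum_iz_i\varphi(x_i,g)=\sum_i\nu_iz_i\sigma(\bar x_i^\top\gamma).$$
Gaussian integration by parts gives, for Lipschitz $F$,
$$\mathbb E_g[\phi_zF]=\mathbb E_g[A_\psi(z,g)^\top\nabla_\gamma F],\qquad\nabla_\gamma\phi_z=A_{\sigma'}(z,g).\tag{7}$$

**Lemma C.1.** *Fix $K,R$. Let $\Omega(z,b)$ depend on $(X,y,s)$ and be $O_P(1)$-Lipschitz for the sup norm. Define*
$$V(\Psi)=\max_{z\in Z_R}\min_{b\in[0,K]^m}\{\Omega(z,b)-\langle z,\Psi b\rangle\}.$$
*If $W$ is an independent standard Gaussian matrix, then $\mathbb E\chi(V(\Psi))-\mathbb E\chi(V(W/\sqrt m))\to0$ for every bounded $\chi$ with two bounded derivatives.*

*Proof.* Replace both index sets by $\epsilon$-nets in the sup norm, each of size at most $e^{C_\epsilon n}$. By Lemma A.4 and its Gaussian analogue, this changes $V$ by $O_P(\epsilon)$. Next replace $\max$ and $\min$ by log-sum-exp at inverse temperature $\lambda n$, at a cost of $O(C_\epsilon/\lambda)$. After composing with $\chi$, we have a function of the array $\langle z,\Psi b\rangle$ whose second derivatives have absolute sum $O(\lambda n)$.

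Interpolate along $\sqrt t\,\Psi+\sqrt{1-t}\,W/\sqrt m$ and apply (7) to each gate. The Hessian is symmetric, so the derivative of the conditional expectation is at most
$$\frac{C\lambda K^2}{mn}\,\mathbb E\sup_{z,z'\in Z_R}\sum_j\Big|A_\psi(z,g_j)^\top A_{\sigma'}(z',g_j)+A_\psi(z',g_j)^\top A_{\sigma'}(z,g_j)-2z^\top z'\Big|.$$
This tends to zero by polarization and Lemma A.2(c), applied to $\psi\pm\sigma'$ and $z\pm z'$. Now let $\lambda\to\infty$ and then $\epsilon\to0$. ∎

### C.2 Proof of Proposition 4.1

Write $\theta=\theta_k$. We use a level $K$ and further parameters $R(K)\ge K$ and $L(K)\ge K^2R$. By a diagonal argument, we let $K\to\infty$ so slowly that $L\le\frac12\log n$ and Lemma C.1 still applies to the countably many objectives below.

**Step 1: construction.** Let $\mathrm{Hub}(x)=\max_{|r|\le R}(rx-r^2/2)$. Let $(b,t_0)$ be the least-norm minimizer of
$$\frac1n\sum_i\mathrm{Hub}(e_i)-kq|b|_1,\qquad e=y-\Psi b-t\nu,$$
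over $b\in[0,K]^m$ and $|t|\le K^2$. Comparing with $(b,t)=0$ gives $|e|_1=O_P(K)$. Lemma A.4 then gives $|t_0|=O_P(K)$, so the constraint on $t$ is inactive w.h.p. Define
$$U(z,b)=\langle z,y\rangle-\tfrac12|z|^2-\langle z,\Psi b\rangle-kq|b|_1,$$
$$\mathcal D(z)=\min_{b\in[0,K]^m}U(z,b)=\langle z,y\rangle-\tfrac12|z|^2-\frac Km\sum_j(p_j(z)+kq)_+,$$
and let $z$ maximize $\mathcal D$ on $Z_R$. W.h.p., $(z,b)$ is a saddle point of $U$ and $z$ is $e$ clipped to $[-R,R]$.

Adding the $i$th loss term to the objective cannot increase $|e_i|$. Thus $|e_i|\le|y_i-F^{(i)}(x_i)|$, where $F^{(i)}$ is fitted without example $i$. This function belongs to the family of Lemma A.3 and has norm $O(K^2)$. By uniform integrability, we can choose $R(K)$ so that $\mathbb E(|e_i|-R)_+^2\le1/K$. Hence $|e-z|\to0$.

**Step 2: parts (a) and (b).** For Gaussian features, the auxiliary objective is
$$\langle z,y+|b|G'\rangle-\tfrac12|z|^2-\langle\omega|z|G+kq\mathbf 1,b\rangle,$$
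up to replacing $\sqrt{m/n}$ by its limit. Let $v=q\sqrt{1-\theta}-q^2/2$.

For an upper bound, insert $b_j=\min\{K,(\omega G_j+k)_+/\sqrt{1-\theta}\}$. Put $\zeta=\sqrt{1-\theta}\,y+\sqrt\theta\,G'$, which is standard Gaussian and independent of $X$. Up to an error $o_P(1)(1+|z|)$, the auxiliary objective becomes
$$\frac{\langle z,\zeta\rangle}{\sqrt{1-\theta}}-c_1|z|-\frac{|z|^2}2-kq\ell\ \le\ v-\frac12|z-q\zeta|^2,\tag{8}$$
where
$$c_1=\frac{\omega\,\mathbb E\,G(\omega G+k)_+}{\sqrt{1-\theta}}=\frac1{\sqrt{1-\theta}}-q\ge0 .$$

For a lower bound, take the minimum over $b$ on the outside. Given $b$, insert $z=q(y+|b|G')/\sqrt{1+|b|^2}$, after clipping $y$ and $G'$ at $R/(4q)$ and projecting onto $\nu^\perp$. Gaussian tails make these changes negligible. The auxiliary objective is then at least
$$q\sqrt{1+|b|^2}-\frac{q^2}2-q\langle\omega G+k\mathbf 1,b\rangle-o_P(1)\ \ge\ q\sqrt{1-|(\omega G+k\mathbf 1)_+|^2}-\frac{q^2}2-o_P(1),\tag{9}$$
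which tends to $v$. Gordon's inequality and Lemma C.1 now give $\mathcal D(z)\to v$.

To locate $z$, add $\lambda\Omega_0$ to $U$, where $\lambda>0$ is rational and
$$\Omega_0(z')=\mathrm{dist}(z',q\mathcal T)+\big|\langle z',y\rangle-q\sqrt{1-\theta}\big|.$$
W.h.p. this function is $3$-Lipschitz for $|\cdot|$, and $\Omega_0(q\zeta)\to0$ by Proposition 3.2. The upper bound in Gordon's inequality needs no concavity. So (8) and Lemma C.1 yield
$$\mathcal D(z)+\lambda\Omega_0(z)\le v+\tfrac92\lambda^2+o_P(1).$$
Letting $\lambda\to0$ proves (a). In particular $|z|\to q$.

To locate $b$, subtract $\lambda\langle c,b\rangle$ from $U$, where $c\in\{\mathbf 1,s\}$ and $\lambda$ is a small rational of either sign. The new saddle value is at most $\mathcal D(z)-\lambda\langle c,b\rangle$. By (9) with $k\mathbf 1+\lambda c/q$ in place of $k\mathbf 1$, it is at least $v-\lambda\ell\,\mathbb Ec_j-O(\lambda^2)-o_P(1)$. Hence $|b|_1\to\ell$ and $\langle s,b\rangle\to0$. Lemma A.4 gives $|b|+|t_0|=O_P(1)$, completing (b).

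**Step 3: part (c).** For $B\subset[m]$, let $\mathcal D^B\ge\mathcal D$ omit the terms $j\in B$, and let $z^B$ be its maximizer. Given $X$, it is independent of the neurons in $B$. Since $\mathcal D^B(z^B)\ge\mathcal D(z)\to v$, w.h.p. $|z^B|\le C$ for every $B$.

Comparing the two maximizers gives
$$(p_j(z)+kq)_+\le(p_j(z^{\{j\}})+kq)_+ .$$
On $\{|z^{\{j\}}|\le C\}$, the squares of the right sides are uniformly integrable by Lemma A.3. The left side is nonzero only if $b_j=K$, which holds for a fraction at most $|b|_1/K\to0$ of the indices. This proves (c).

**Step 4: parts (d) and (e).** Partition $[m]$ into $L$ nearly equal blocks. Strong concavity gives, for each block,
$$\tfrac12|z-z^B|^2\le\mathcal D^B(z^B)-\mathcal D^B(z)\le\mathcal D^B(z^B)-\mathcal D(z^B)=\frac Km\sum_{j\in B}(p_j(z^B)+kq)_+ .$$
The right side has expectation $O(KR/L)\to0$. Let $\zeta^B\in\mathcal T$ be a nearest point to $z^B/q$, up to an error $1/n$. Given $X$, it is independent of the neurons in $B$. By (a),
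$$\frac1L\sum_B|z-q\zeta^B|^2\to0.\tag{10}$$

Let $B(j)$ be the block containing $j$. Since $\alpha\sqrt m/\sigma_0\to k_0$, property (T2) gives
$$\frac1m\sum_j\big(\mathsf k_j(q\zeta^{B(j)})-k_0q\big)^2\to0 .$$
Also $|\mathsf k_j(z)-\mathsf k_j(z')|\le C\|A_{\rm sgn}(z-z',g_j)\|/\sqrt n$. Applying Lemma A.2(b) to each block, with (T1) and (10), proves (d).

For (e), take $h_j=h_{\zeta^{B(j)}}(g_j,s_j)$. Then $s_jS_jXh_j=\alpha\zeta^{B(j)}+w_j$ with $\|w_j\|^2\le Cn\rho^2$. Matrix Chernoff within each block and (T3) give
$$\Big\|\sum_jw_jw_j^\top\Big\|=O_P(\epsilon_dm\alpha^2n+Ln\rho^2\log n)=o_P(n).$$
Thus $|m^{-1/2}\sum_jb_jw_j|\to0$. By (10) and (b), the rest of $u$ is $(k_0\ell/q)z+o_P(1)$.

Finally, replacing any $g_j$ by $-g_j$ preserves its law and leaves $b$ and every $\zeta^B$ unchanged, while it negates $g_j+h_j$. Averaged over these flips, $\|\beta\|^2$ has conditional mean at most $C|b|^2$. ∎

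### C.3 Proof of Proposition 4.2

**(a)** Let $\hat H_g=\{h:\|h\|\le5\rho,\ g+h\in\mathcal K_g\}$. W.o.p. it contains $H_g$ and $\pm\rho g$, so by Proposition 3.1(c) it has width at least $c\rho$ in every direction. Consider the convex set
$$\mathcal B=\{\mathbb E_g[sD_gXh(g,s)]:\ h(g,s)\in\hat H_g\}.$$
Its support function at $z$ is half the expected width of $\hat H_g$ along $X^\top D_gz$. By Lemma A.2(d), w.h.p. over $X$ this is at least $c\rho(\sqrt d\|z\|+\|X^\top z\|)$ for all $z$. Let $\|\cdot\|_*$ be the norm dual to $\sqrt d\|z\|+\|X^\top z\|$. After decreasing $c$, the set $\mathcal B$ contains the $\|\cdot\|_*$-ball of radius $c\rho$.

Take $T+1$ disjoint groups in $A$, each of size $m'\asymp m$, where $T=\lceil40/\eta\rceil$. Start all neurons at $v_j=g_j$, with residual $e_0=e+X\beta$. Put $\lambda_i=\|e_i\|_*/(c\rho m')$, so that $\lambda_0=o_P(1)$.

If $\lambda_i\le1$, choose a rule $h$ with $m'\lambda_i\mathbb E_g[sD_gXh]=e_i$. Move each neuron of the next group to $g_j+\lambda_ih(g_j,s_j)\in\mathcal K_j$. The new residual $e_{i+1}$ is a sum of conditionally independent centered vectors, so
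$$\mathbb E\|e_{i+1}\|^2\le Cm'\lambda_i^2n\rho^2,\qquad\mathbb E\lambda_{i+1}^2\le\frac{Cn}{m'd}\lambda_i^2\le d^{-\eta}\lambda_i^2 .$$
After $T$ rounds, $\|e_T\|\le d^{-7}$ w.h.p.

For the last group, Lemma A.2(d) and matrix Chernoff give $\sum_jD_jXX^\top D_j\succeq I$ w.h.p. Also $\min_{i,j}|x_i^\top g_j|\ge d^{-5}$ w.h.p. This group can therefore add any vector of norm at most $2d^{-7}$ without leaving its cones. That proves (a).

**(b)** Since $m\rho^2\to\infty$, we can choose $\lambda$ with $1/(\rho m)\ll\lambda\ll1/\sqrt m$. By (a), $\lambda r_A+X\beta\in\mathcal C_A$ w.h.p., and $|\lambda r_A|\to0$.

The average of $(Xg_j)_+$ over the neurons of either sign is within $O_P(m^{-1/2})$ of $\nu/\sqrt{2\pi}$. Scaling the appropriate average approximates $t\nu$ with error $o_P(1)$. Adding the two elements of $\mathcal C_A$ proves (b). ∎

## D One-Sided Convex Programs: Proofs

### D.1 Proof of Theorem 2.1(1)

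By monotonicity in $m$, assume $0<\theta<1$.

**Upper bound.** Apply Proposition 4.1 with $k=k_0$, and let $f\in\mathcal C$ be the output (2) given by part (e). Then
$$y-f=(1-k_0\ell/q)z+(t_0-t)\nu-X\beta+o_P(1).$$
The first term has norm tending to $q-k_0\ell=\sqrt{1-\theta}$. Parts (b) and (e) give $t_0-t=o_P(\sqrt m)$ and $\|\beta\|=O_P(1)$. By Proposition 4.2(b), any fixed proportion of additional neurons removes the other two terms. Applying this argument to $(1-\epsilon)m$ neurons, with the rest held in reserve, gives
$$\mathrm{dist}(y,\mathcal C)^2\le1-(1-\epsilon)\theta+o_P(1).$$

**Lower bound.** Let $f$ be the projection of $y$ onto $\mathcal C$, written as in (2). Then $|f|\le|y|$. For every $z'\in Z_1$, Lemma A.2(c) gives
$$\langle z',u\rangle\le\frac C{m\sqrt n}\sum_jb_j\|A_{\rm sgn}(z',g_j)\|\le C|b|_1+o_P(1)|b| .$$
By duality, the same bound holds for $\min_{t'}|u-t'\nu|_1$. Lemma A.4 then yields
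$$|b|+\|\beta\|\le O_P(1)(1+|b|_1).$$

Now take $z$ from Proposition 4.1 with any $k>k_0$ such that $\theta_k<1$. We have $z\perp\nu$, and $\|X^\top z\|/n\to0$ by part (a) and (T1). Parts (c) and (d) give
$$\langle z,f\rangle\le-(k-k_0)q|b|_1+o_P(1)(|b|+\|\beta\|)\le o_P(1).$$
Therefore
$$|y-f|\ge\frac{\langle z,y-f\rangle}{|z|}\ge\sqrt{1-\theta_k}-o_P(1).$$
Letting $k\downarrow k_0$ and $\epsilon\downarrow0$ completes the proof. ∎

### D.2 Proof of Theorem 2.1(2)

Take $m=\lceil(1+\epsilon)m^*\rceil$. Along subsequences, either $\kappa\ge c$ or $\kappa\to0$.

**Case $\kappa\ge c$.** Here $\sqrt{mn/d}=O(\rho m)$, so Proposition 4.2(a) applies whenever $|e|=o_P(\sqrt m)$. Split the neurons into $A_0$ of size $\sim m^*$ and $A_1,A_2,A_3$ of size $m_1\sim\epsilon m^*/3$.

We first show that $r_{A_1}$ is essentially Gaussian. Let $P$ project onto $\nu^\perp$, and let
$$r=m_1^{-1/2}P\sum_{j\in A_1}s_j\,(\varphi(x_i,g_j))_{i\le n}.$$
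By (7), given $X$, a Stein kernel of $r$ on $\nu^\perp$ is the conditional expectation given $r$ of $m_1^{-1}\sum_jP\tau_jP$, where
$$(\tau_j)_{ii'}=\psi(x_i^\top g_j/\nu_i)\,\sigma'(x_{i'}^\top g_j/\nu_{i'})\,x_i^\top x_{i'}/d .$$
Its mean is $P+o(1)$ in operator norm, by the expansion in Lemma A.2(a). Its total variance is at most $C\|XX^\top/d\|_F^2/m_1=o(n)$.

A centered law with Stein kernel $\tau$ is within quadratic Wasserstein distance $(\mathbb E\|\tau-I\|_F^2)^{1/2}$ of the standard Gaussian (Ledoux et al., 2015, Proposition 3.1). So we can couple $r$ to a standard Gaussian $y$, independent of $X$ and $A_0$, with $|r+y|\to0$. Part (1) of the theorem gives $\mathrm{dist}(-r,\mathcal C_{A_0})\to0$.

Moreover, $r_{A_1}/\sqrt{m_1}=\frac{\sigma_0}2r+X\beta+t\nu$ with $\|\beta\|,|t|=O_P(1)$. Applying Proposition 4.2(b) to $A_3$, we obtain $f\in\mathcal C_{A_0\cup A_3}$ such that $e=f+r_{A_1}$ satisfies $|e|=o_P(\sqrt m)$. The vector $e$ does not depend on $A_2$.

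Let $\lambda\to0$ so slowly that $|e|/\lambda=o_P(\sqrt m)$. Two applications of Proposition 4.2(a) give, w.h.p.,
$$r_{A_2}-e/\lambda\in\mathrm{int}\,\mathcal C_{A_2},\qquad r_{A_1}-\lambda r_{A_2}\in\mathcal C_{A_1}.$$
Hence
$$0=f+(r_{A_1}-\lambda r_{A_2})+\lambda(r_{A_2}-e/\lambda)\in\mathrm{int}\,\mathcal C,$$
and so $\mathcal C=\mathbb R^n$.

**Case $\kappa\to0$.** Now $m\ge(2+\epsilon)n$ eventually. Among the first $m_0=\lceil(2+\epsilon/2)n\rceil$ neurons, let $N$ be the set of indices that have a positive coefficient in some relation $\sum_jb_js_j(Xg_j)_+=0$ with $b\ge0$. By Gordan's theorem, the vectors $s_j(Xg_j)_+$ with $j\in[m_0]\setminus N$ lie in an open half-space.

For any $m'$ fixed vectors in $\mathbb R^n$, at most $2\sum_{i<n}\binom{m'-1}i$ choices of signs have this property (Cover, 1965). For $m'\ge(2+\epsilon/4)n$, that is an $e^{-cn}$ fraction of all choices. A union bound over small sets shows that w.h.p. $N$ has at least $\epsilon'n$ elements, for some fixed $\epsilon'>0$.

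Each $g_j$ is interior to its cone. Perturbing a relation that is positive on all of $N$ shows that $\mathcal C$ contains the subspace
$$V=\sum_{j\in N}\mathrm{range}(D_jX).$$
Let $z$ be an extreme point of $[-1,1]^n\cap V^\perp\cap\nu^\perp\cap\ker X^\top$. Then $\|z\|^2\ge\dim V^\perp-d-1$, while $X^\top S_jz=0$ for all $j\in N$. Lemma A.2(c) forces $|z|\to0$, so $\dim V^\perp=o_P(n)$.

For each $z\ne0$, the function $z^\top(Xg)_+$ is linear on every cell and is nonzero almost everywhere on the cells where $X^\top D_gz\ne0$. By Lemma A.2(d), a fresh neuron therefore has $s\,z^\top(Xg)_+>0$ with probability at least $c/2$. As $z$ ranges over $V^\perp$, these events form a class of VC dimension $o_P(n)$. By uniform convergence, w.h.p. every nonzero $z\in V^\perp$ has such a neuron among the remaining $m-m_0$. The polar of the polyhedral cone $\mathcal C$ is therefore $\{0\}$, and $\mathcal C=\mathbb R^n$. ∎
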